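# A simple proof of the strong consistency of the data-driven multinomial random forest

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the data-driven multinomial random forest (DMRF) of Chen and Wang is strongly consistent. Fix a hyperplane perpendicular to a coordinate axis, and give each node the weight $\sqrt{lr}$, where $l$ and $r$ count its samples on the two sides. No split increases the total weight, and each level of the tree reduces its expectation by a constant factor. This observation replaces the analysis of leaf diameters, and one argument then covers both classification and regression with $EY^2<\infty$. No consistency theorem is quoted. The outside tools are Bernstein's inequality, the strong law of large numbers and the density of step functions in $L^2$.

## 1. Introduction

A random forest [3] combines the predictions of many randomized decision trees. Its analysis is difficult because the same labels determine both the leaves and the predictions made in them. Many consistent variants avoid this dependence by reserving part of the sample for each task.

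The DMRF of Chen and Wang [1] uses the same samples for both tasks. At each node, a coin decides between the optimal split and a split drawn from two multinomial distributions. The main theorem of [1] (Theorem 3.1 for classification, Theorem 4.1 for regression) states that the risk given the data converges almost surely to its minimum. It requires the minimum leaf size $k_n$ to satisfy $k_n/\log n\to\infty$ and $k_n/n\to0$.

In this article we derive both cases from one statement: the leaf averages of any square-integrable function of $(X,Y)$ converge to its conditional mean given $X$. By linearity and continuity, it is enough to check bounded noise and indicators of orthants. A union bound handles the first, and the weight $\sqrt{lr}$ handles the second.

## 2. Related work

Biau, Devroye and Lugosi [4] proved weak consistency for forests whose splits ignore the labels. Denil et al. [5] and the multinomial random forest (MRF) of Li et al. [6] allow label-dependent splits, but label the leaves with a separate sample.

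The argument in [1] estimates leaf diameters with two lemmas from [6]. It then quotes three consistency theorems: one for bagging [4], one for classification with data-dependent partitions [7, Theorem 21.2] (see also [8]), and one for partitioning regression estimates [9, Theorem 23.2]. The only other treatment of DMRF that we know, the revised version [2], modifies the algorithm and relies on the same three theorems. Our proof needs none of these results.

It also avoids two steps of [1] that would need further justification. First, the split position is treated there as uniformly distributed, although the algorithm selects it from the data. Second, the quoted regression theorem concerns partitions fixed in advance. Nobel's theorem for data-dependent partitions [10] assumes a bounded response, so it is not a direct substitute.

Among recent analyses, Bladt and Lemvig [11] give elementary proofs for trees with separate samples and a density bounded away from zero. Bettinger, Portier and Saumard [12] allow label-dependent cells, with a Lipschitz regression function and sub-Gaussian noise. Both work with diameters, and neither setting contains that of [1].

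Several of our ingredients are borrowed. The square-root impurity and its use as a decreasing potential are due to Kearns and Mansour [13]. We apply it to an artificial label, the side of a hyperplane, which the algorithm never sees. Examining the cells that cross fixed hyperplanes is classical for median trees [7, Chapter 20]. The reduction to a dense set of functions follows Stone [14]. Lemma 3.1 is a standard type of uniform bound; compare [15, Chapter 12], [16] and [12]. The softmax bound behind (1) appears in [6], and Lemma 3.2 is the depth argument of [1,5,6], made uniform over boxes. Our contribution is Lemma 3.3 and the short route from it to the theorem.

Section 3 treats classification and Section 4 treats regression. Section 5, which the proof does not need, examines the condition on the split points. Section 6 concludes, and all proofs are in the Appendix.

## 3. Classification DMRF

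Let $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ be the first $n$ terms of an i.i.d. sequence distributed as $(X,Y)$, with $X\in[0,1]^D$ and $Y\in\{1,\dots,c\}$. Write $\mu$ for the law of $X$, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\mathcal I$ for an indicator. Probability and expectation given $D_n$ are denoted by $P_*$ and $E_*$. A *box* is a product of subintervals of $[0,1]$. The forest has $M$ trees, each built as follows.

### 3.1 Training sample sampling

Sample $i$ is kept if $\xi_i=1$, where the $\xi_i$ are independent Bernoulli variables with constant parameter $q\in(0,1]$, independent of the data. Put
$$s=nq,\qquad N(A)=\sum_{i=1}^n\xi_i\,\mathcal I(X_i\in A).$$

The algorithm redraws an empty training set. This conditions on an event of probability at least $1-e^{-s}$, so it increases the $E_*$-expectation of a nonnegative error by a factor of at most $(1-e^{-s})^{-1}\to1$. We therefore omit the redrawing in the lemmas, and let an empty average be $0$.

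### 3.2 Split point training process

The root is $[0,1]^D$ and has depth $0$. Consider a node $A$ with $N=N(A)\ge k_n$ samples. When $X$ has a density, there are almost surely no ties, so each feature offers $N-1$ cuts, one for each way of dividing the samples in the order of that feature. Counting the largest value as an $N$-th, trivial, candidate affects nothing below. A cut is proposed in one of two ways.

- With a fixed probability $p<1$, take the cut with the largest impurity reduction among $\lfloor\sqrt D\rfloor$ random features.
- Otherwise, draw a feature from $\operatorname{softmax}(B_1\tilde I)$, and then one of its cuts from $\operatorname{softmax}(B_2\tilde I^{(j)})$. Here $\tilde I$ and $\tilde I^{(j)}$ are vectors of impurity reductions, normalized to have entries in $[0,1]$.

The restriction $p<1$ is also needed in [1], whose contraction constant equals $1$ when $p=1$.

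If both children contain at least $k_n$ samples, the cut is made and the process continues in each child. Otherwise $A$ is a leaf. Thus every leaf contains at least $k_n$ samples, provided the root does.

Suppose $0\le B_1,B_2\le B$. The softmax of a vector in $[0,B]^d$ has all entries at least $e^{-B}/d$. Hence, given the data, the training set and the earlier splits,
$$\text{each cut of }A\text{ is proposed with probability at least }\frac aN,\qquad a=\frac{(1-p)e^{-2B}}{D}.\tag{1}$$
We use no other property of the impurity criterion.

### 3.3 Leaf node label determination

For a function $h(x,y)$, define
$$\hat h(A)=\frac1{N(A)}\sum_{i=1}^n\xi_i\,h(X_i,Y_i)\,\mathcal I(X_i\in A),\qquad \bar h(x)=E[h(X,Y)\mid X=x].$$
Let $T_nh(x)=\hat h(A)$, where $A$ is the leaf containing $x$. The tree does not depend on $h$, so $T_n$ is linear.

At $x$, a tree votes for a class $z$ that maximizes $T_nh_z(x)$, where $h_z(x,y)=\mathcal I(y=z)$. The forest returns a class $g_n(x)$ with the most votes.

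### 3.4 Strong consistency proof of classification DMRF

**Definition 3.1:** As in [1], the forest is *strongly consistent* if $L_n=P(g_n(X)\ne Y\mid D_n)$ converges almost surely to the Bayes risk $L^*$.

The theorem of [1] assumes that the cumulative distribution function (CDF) of the split points is continuous at $0$ and $1$. In the proof there, each node is rescaled to $[0,1]^D$, and the random selection gives the split position one fixed CDF $F$, for every node and every $n$. The assumption is then $F(0+)=0$ and $F(1-)=1$. We need only the following consequence, which lets the CDF depend on the node, on $n$ and on the data.

**Definition 3.2:** For a position $u$ in the infinite binary tree, let $W_{n,u}\in[0,1]$ be the location of the cut proposed at $u$, relative to the side being cut. Put $W_{n,u}=1/2$ if no cut is proposed there. The *CDF condition* is that, for each $u$,
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}P_*\big(W_{n,u}\notin[\delta,1-\delta]\big)=0\quad\text{almost surely}.$$

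The next four lemmas are stated under the hypotheses of Theorem 3.1 below. They hold for real-valued $Y$ as well.

**Lemma 3.1:** Let $h$ be bounded. There are events $F_n$, with $nP_*(F_n)\to0$ almost surely, outside which
$$N(A)=(1+o(1))\,s\mu(A),\qquad \hat h(A)=E[h(X,Y)\mid X\in A]+o(1)$$
for all boxes $A$ with $\max\{N(A),s\mu(A)\}\ge k_n$. The $o(1)$ terms are bounded by a deterministic sequence that tends to $0$ and does not depend on $A$.

Since $k_n/s\to0$, for large $n$ the root contains at least $k_n$ samples outside $F_n$. The lemma then applies to every leaf, and in particular
$$\mu(A)\le 2N(A)/s\quad\text{for every leaf }A.\tag{2}$$

**Lemma 3.2:** For every $m$, $P_*(\text{some leaf has depth less than }m)\to0$ almost surely.

**Lemma 3.3:** For a half-space $H=\{x:x^{(j)}\le t\}$, let
$$\phi_H(A)=\sqrt{N(A\cap H)\,N(A\setminus H)},\qquad \Phi_{H,m}=\sum_{A\text{ node of depth }m}\phi_H(A).$$
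Every split of $A$ into $A^l,A^r$ satisfies $\phi_H(A^l)+\phi_H(A^r)\le\phi_H(A)$. Moreover,
$$E_*\Phi_{H,m}\le(1-a/64)^m\,s.$$

**Lemma 3.4:** If $Eh(X,Y)^2<\infty$, then $E_*\|T_nh-\bar h\|^2\to0$ almost surely.

Lemma 3.1 controls all boxes at once, so it does not matter that the labels were used to choose the leaves. Lemmas 3.2 and 3.3 show that a typical leaf has nearly all its samples on one side of a given hyperplane. Together they give Lemma 3.4, from which the theorem follows directly.

**Theorem 3.1:** Let $X$ have a density on $[0,1]^D$ that is positive almost everywhere, let the CDF condition hold, and let $B_1,B_2$ be bounded. If $k_n/\log n\to\infty$ and $k_n/n\to0$, then classification DMRF is strongly consistent, for any number of trees.

## 4. Regression DMRF

### 4.1 Regression DMRF algorithm

Now $Y$ is real-valued, with $EY^2<\infty$ as in [1], and $f(x)=E[Y\mid X=x]$. Cuts are scored by a reduction in mean squared error, which leaves (1) unchanged. A tree predicts $T_nh$ with $h(x,y)=y$, and the forest prediction $f_n$ is the mean over the $M$ trees.

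### 4.2 Strong consistency proof of regression DMRF

**Definition 4.1:** As in [1], the forest is *strongly consistent* if $E[(f_n(X)-f(X))^2\mid D_n]=E_*\|f_n-f\|^2$ tends to $0$ almost surely.

No further lemma is needed.

**Theorem 4.1:** Under the hypotheses of Theorem 3.1, regression DMRF is strongly consistent, for any number of trees.

Both proofs use $q$ only through $s\le n$ and $k_n/s\to0$. They therefore also cover a varying sampling probability $q_n$ with $k_n/(nq_n)\to0$.

## 5. Analysis of the CDF condition

The CDF condition serves only to stop a cut near the boundary from ending the growth of the tree early. It must be understood with some uniformity in $n$, as it is in the proof in [1]. The reason is the end-cut preference of optimal splits [15, Section 11.8].

**Proposition 5.1:** Theorem 3.1 becomes false if the CDFs of the $W_{n,u}$ are required to be continuous at $0$ and $1$ only for each $n$ separately.

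The minimum leaf size can also be enforced by removing inadmissible cuts before one is chosen. In that case no condition on the split points is needed.

**Proposition 5.2:** Suppose that the candidates are only the cuts leaving at least $k_n$ samples in each child, and that a node is a leaf only when there is no such cut. Then Theorems 3.1 and 4.1 hold without the CDF condition, for every density on $[0,1]^D$.

## 6. Conclusion

1. The contraction of $\sum\sqrt{lr}$ replaces the study of leaf diameters. It uses only the ranks of the samples, so it applies directly to the cuts that DMRF draws.
2. One lemma about the linear map $T_n$ gives both theorems. It accounts for subsampling, label-dependent leaves and unbounded responses without any general consistency theorem.

## Appendix

Throughout, $k=k_n$ and $n$ is large. We use Bernstein's inequality in the following form. If $S$ is a sum of independent $[0,1]$-valued variables, $ES\le v$ and $0<\varepsilon\le1$, then
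$$P(|S-ES|>\varepsilon v)\le2e^{-\varepsilon^2v/3}.$$

**The proof of Lemma 3.1:**

After an affine change, assume $0\le h\le1$. Put
$$\varepsilon=(\log n/k)^{1/3}\to0,\qquad S(A)=N(A)\hat h(A),\qquad e(A)=sE[h(X,Y)\mathcal I(X\in A)].$$
Divide each axis into $n$ intervals of marginal probability $1/n$. At most $n^{2D}$ nonempty boxes are unions of cells of this grid. Let $F_n$ be the event that one of them violates
$$\max\{|S(A)-e(A)|,\ |N(A)-s\mu(A)|\}\le\varepsilon\,(s\mu(A)+k).\tag{3}$$
Bernstein's inequality gives $P(F_n)\le4n^{2D}e^{-\varepsilon^2k/3}=4n^{2D-1/(3\varepsilon)}$. Thus $\sum_n nP_*(F_n)$ has finite expectation, and its terms tend to $0$ almost surely.

Any box lies between two grid boxes, the inner one possibly empty, whose $\mu$-measures differ by at most $2D/n$. The set functions $S,e,N,\mu$ are monotone, and $s\le n$. So outside $F_n$, every box satisfies (3) with $4D$ added on the right. Since $\varepsilon k\to\infty$, every box satisfies (3) with $2\varepsilon$ in place of $\varepsilon$.

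In particular, $N(A)\ge k$ forces $s\mu(A)\ge k/2$. For the boxes in the lemma, both errors in (3) are therefore at most $6\varepsilon s\mu(A)$. Dividing $S(A)$ by $N(A)$ finishes the proof. □

**The proof of Lemma 3.2:**

Fix $\delta\in(0,1/2)$. Choose $\beta>0$ so that the set where the density is below $\beta$ has volume at most $\delta^m/2$. Every box of volume at least $\delta^m$ then has $\mu(A)\ge\beta\delta^m/2$. By Lemma 3.1 with $h=1$, and since $k/s\to0$, all such boxes contain at least $k$ samples outside $F_n$.

If $W_{n,u}\in[\delta,1-\delta]$ at all positions of depth less than $m$, then every child proposed at those positions has volume at least $\delta^m$. Outside $F_n$, all these cuts are therefore made. So the probability in the lemma is at most
$$P_*(F_n)+\sum_{u\text{ of depth}<m}P_*\big(W_{n,u}\notin[\delta,1-\delta]\big).$$
Let $n\to\infty$ and then $\delta\downarrow0$. □

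**The proof of Lemma 3.3:**

The first claim is the Cauchy–Schwarz inequality
$$\sqrt{l_1r_1}+\sqrt{l_2r_2}\le\sqrt{(l_1+l_2)(r_1+r_2)}.$$

Consider a node at which a cut is proposed. Let it have $l$ samples in $H$ and $r$ outside, with $N=l+r\ge2$. By symmetry, assume $l\ge N/2$.

Take a cut in feature $j$ that separates the $i$ smallest samples from the others, where $N/4\le i\le N/2$. All $i$ of them lie in $H$, so the left child has weight $0$. The right child has weight
$$\sqrt{(l-i)r}\le\sqrt{\tfrac34\,lr}\le\tfrac78\sqrt{lr}.$$
There are at least $(N-1)/4\ge N/8$ such integers $i$. By (1), one of these cuts is proposed with probability at least $a/8$.

No other cut increases the weight, and a leaf contributes nothing to the next level. Summing over the nodes of depth $m$ gives
$$E_*\Phi_{H,m+1}\le(1-a/64)\,E_*\Phi_{H,m}.$$
Finally, $E_*\Phi_{H,0}\le E_*\sum_i\xi_i=s$. □

**The proof of Lemma 3.4:**

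Let $\mathcal H$ be the set of square-integrable functions $h$ for which the conclusion holds. It is a linear space.

*Step 1: $\mathcal H$ is closed in $L^2$.* Let $g$ be square-integrable, put $G_i=g(X_i,Y_i)^2$, and take $F_n$ from Lemma 3.1 with $h=1$. Outside $F_n$, (2) and Jensen's inequality give
$$\|T_ng\|^2=\sum_{A\text{ leaf}}\mu(A)\hat g(A)^2\le\frac2s\sum_{i=1}^n\xi_iG_i.$$
On $F_n$ we still have $\|T_ng\|^2\le\sum_iG_i$. By the strong law of large numbers,
$$E_*\|T_ng\|^2\le\big(2+nP_*(F_n)\big)\,\frac1n\sum_{i=1}^nG_i\longrightarrow2Eg^2\quad\text{almost surely}.$$
Also $\|\bar g\|^2\le Eg^2$. For $h'\in\mathcal H$ and $g=h-h'$, write $T_nh-\bar h=(T_nh'-\bar h')+T_ng-\bar g$. It follows that
$$\limsup_nE_*\|T_nh-\bar h\|^2\le9\,E(h-h')^2\quad\text{almost surely}.$$
If $h$ is in the closure of $\mathcal H$, let $h'$ tend to $h$ along a sequence.

*Step 2: $\mathcal H$ contains every bounded $h$ with $\bar h=0$.* Here $E[h(X,Y)\mid X\in A]=0$ for every box of positive measure. By Lemma 3.1, $\sup|T_nh|=o(1)$ outside $F_n$. On $F_n$, the function $T_nh$ remains bounded, and $P_*(F_n)\to0$.

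*Step 3: $\mathcal H$ contains $h(x,y)=\mathcal I(x\in O)$ for every orthant $O=\bigcap_{j=1}^DH_j$, where $H_j=\{x:x^{(j)}\le t_j\}$.* Fix $m$. Suppose that the event $F_n$ for this $h$ does not occur and that all leaves have depth at least $m$.

For a leaf $A$, put $\pi=\mu(A\cap O)/\mu(A)$ and $\hat\pi=N(A\cap O)/N(A)$. Lemma 3.1 gives $\pi=\hat\pi+o(1)$, so
$$\int_A(T_nh-\bar h)^2d\mu=\mu(A)\big[\pi(1-\hat\pi)^2+(1-\pi)\hat\pi^2\big]=\mu(A)\big[\hat\pi(1-\hat\pi)+o(1)\big].$$
A sample in $O$ and a sample outside $O$ are separated by some $H_j$. Counting such pairs gives
$$N(A)^2\,\hat\pi(1-\hat\pi)\le\sum_j\phi_{H_j}(A)^2\le N(A)\sum_j\phi_{H_j}(A).$$
Now sum over the leaves, using (2) and then the first part of Lemma 3.3:
$$\|T_nh-\bar h\|^2\le\frac2s\sum_j\sum_{A\text{ leaf}}\phi_{H_j}(A)+o(1)\le\frac2s\sum_j\Phi_{H_j,m}+o(1).$$

The left side never exceeds $1$. By Lemmas 3.1 and 3.2, the excluded events have $P_*$-probability tending to $0$ almost surely. Lemma 3.3 therefore yields
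$$\limsup_nE_*\|T_nh-\bar h\|^2\le2D(1-a/64)^m\quad\text{almost surely}.$$
Letting $m\to\infty$ completes Step 3.

Indicators of orthants span a dense subspace of $L^2(\mu)$. By Steps 1 and 3, $\mathcal H$ contains every square-integrable function of $x$ alone. By Step 2, it then contains every bounded $h=(h-\bar h)+\bar h$. By Step 1, it contains every square-integrable $h$. □

**The proof of Theorem 3.1:**

We have $\bar h_z(x)=P(Y=z\mid X=x)$. Put $\Delta(z,x)=\max_w\bar h_w(x)-\bar h_z(x)\ge0$, so that
$$L_n-L^*=E_*\int\Delta(g_n(x),x)\,d\mu(x).$$
The vote $z$ of a tree maximizes $T_nh_z(x)$, and hence
$$\Delta(z,x)\le\sum_w|T_nh_w(x)-\bar h_w(x)|.$$
The winning class receives at least $M/c$ votes, so $\Delta(g_n(x),x)$ is at most $c$ times the mean of $\Delta(\cdot,x)$ over the $M$ votes. The trees have the same law given $D_n$. By Lemma 3.4,
$$0\le L_n-L^*\le c\sum_{w=1}^c\big(E_*\|T_nh_w-\bar h_w\|^2\big)^{1/2}\longrightarrow0\quad\text{almost surely}.\qquad□$$

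**The proof of Theorem 4.1:**

Take $h(x,y)=y$, so that $\bar h=f$. By convexity and Lemma 3.4,
$$E_*\|f_n-f\|^2\le E_*\|T_nh-\bar h\|^2\longrightarrow0\quad\text{almost surely}.\qquad□$$

**The proof of Proposition 5.1:**

Let $X$ be uniform on $[0,1]^4$, and let the class record whether $X^{(4)}>1/2$, so that $L^*=0$. Take $q=M=1$ and $0<p<1$. Almost surely every cut lies strictly inside its side, so for each $n$ the CDFs are continuous at $0$ and $1$.

Sort the samples by one of the first three features. The labels, coded as $\pm1$, are then independent fair signs. If $S_i$ are their partial sums, the Gini reduction of the $i$-th cut of the root is proportional to
$$Q_i=\frac{n\,(S_i-iS_n/n)^2}{i(n-i)}.$$
For fixed $\varepsilon>0$, Kolmogorov's maximal inequality shows that the maximum of $Q_i$ over $\varepsilon n\le i\le(1-\varepsilon)n$ is bounded in probability. For fixed $r$, $\max_{i\le r}Q_i$ converges in law to $\max_{i\le r}S_i^2/i$. This limit tends to infinity with $r$, by the law of the iterated logarithm. Hence $\max_iQ_i\to\infty$ in probability.

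Let $R_n$ be the largest size of the smaller child among the optimal cuts of each of these three features. The preceding estimates give $R_n/n\to0$ in probability. We can therefore choose $k_n\ge\sqrt n$ with $k_n/n\to0$ and $P(R_n<k_n)\to1$.

With probability $p/2$, independently of the data, the root uses the optimal split on two features other than the fourth. If also $R_n<k_n$, the root is a leaf and the error is $1/2$. Thus $\liminf EL_n\ge p/4$. Since $L_n\le1$, this rules out $L_n\to0$ almost surely. □

**The proof of Proposition 5.2:**

The CDF condition and the positivity of the density were used only for Lemma 3.2, which was used only in Step 3 of Lemma 3.4.

Call a node *large* if it contains at least $4k$ samples. A large node is now never a leaf. All of its cuts used in the proof of Lemma 3.3 remain candidates and satisfy (1). The parent of a large node is large, so Lemma 3.3 holds for the sum $\Phi'_{H,m}$ over the large nodes of depth $m$.

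Every leaf lies in a large node of depth $m$, or in a node of depth at most $m$ that is not large. There are fewer than $2^{m+1}$ nodes of the second kind, so
$$\sum_{A\text{ leaf}}\phi_H(A)\le\Phi'_{H,m}+2^{m+1}\cdot4k=\Phi'_{H,m}+o(s).$$
This inequality replaces Lemma 3.2 in Step 3, and the rest of the proof is unchanged. □
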